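# Differentially Private Bayesian Optimization with Every Query Released

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization tunes a model by trying a sequence of hyper-parameters, each chosen from the earlier results. When the validation set is sensitive, a single record can shift all of those results. Kusner, Gardner, Garnett and Weinberger (2015) privatized the final answer and asked how to release the whole run. We show that, for every Gaussian process prior, the whole run costs no more than one private selection, up to logarithmic factors. Our algorithm publishes every query with an estimate of its gain, and is $\epsilon$-differentially private on all datasets. Its regret is the non-private GP-UCB bound, up to logarithmic factors, plus a privacy term that does not involve the information gain. The proof rests on a new structure theorem: the near-maximizers of any Gaussian process lie, at all scales at once, close to one subspace of polylogarithmic dimension. Finally, we show that the guarantee fails by a polynomial factor without the Gaussian assumption.

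## 1. Introduction

A hyper-parameter search is seldom visible only at its end. A hospital may send each configuration to an outside provider for training, or share its tuning log with collaborators. Each configuration was chosen by looking at validation records, so the sequence of configurations can reveal those records.

Kusner et al. (2015) introduced differentially private Bayesian optimization and gave mechanisms for the final hyper-parameter and gain. Their first open problem was to release every sampled hyper-parameter and gain privately while the search runs. The difficulty, as they observed, is that one record affects *every* evaluation. In private bandit problems a record affects only one.

There are two standard approaches. Consider $T$ evaluations, $n$ records whose gains have scale $b$, and a kernel with information gain $\gamma_T$. Adding noise to every evaluation and running GP-UCB gives a privacy term of order $\sqrt{\gamma_T}\,b/(n\epsilon)$ per step, and $\gamma_T$ is typically exponential in the number of hyper-parameters. Exploring without looking at the data and then making one private selection avoids this factor. However, it gives up adaptivity, and its regret is of order $\gamma_T^{1/3}T^{2/3}$.

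We show that neither loss is necessary. Our contributions are the following.

- For every kernel on a set of $N$ candidates, we give an $\epsilon$-differentially private algorithm that releases its entire run and has expected regret
$$\tilde O\Big(\sqrt{T\gamma_T}+T\min\Big\{\frac{b}{n\epsilon},\Big(\frac{b}{n\epsilon}\Big)^2\Big\}\Big).$$
Here $\tilde O$ hides a fixed power of $\log(NnT)$. Privacy does not depend on the prior being correct.
- We prove that the near-maximizers of every Gaussian process are close to a subspace of polylogarithmic dimension. As a result, polylogarithmically many private selections can steer the whole search.
- For Matérn kernels we replace $\sqrt{T\gamma_T}$ by $1+\sigma\sqrt T$, where $\sigma\ge0$ is the noise level. We also treat arbitrary set kernels under the privacy notion of Kusner et al.
- We give a non-Gaussian prior on which every private algorithm has regret $\Omega(N^{1/3}T^{2/3})$, even when $n\epsilon=N/4$.

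The next section fixes the model and recalls the tools we need.

## 2. Background

**Bayesian optimization.** Let $\Lambda$ be a set of $N$ hyper-parameters, with a fixed order for breaking ties. Let $k$ be a kernel on $\Lambda$ with $k(\lambda,\lambda)\le1$. Write $k(\lambda,\lambda')=\langle\phi_\lambda,\phi_{\lambda'}\rangle$ with $\phi_\lambda\in\mathbb R^N$. A draw $f\sim\mathcal{GP}(0,k)$ is then $f(\lambda)=\langle\phi_\lambda,\theta\rangle$ for a standard Gaussian vector $\theta$. Let $\lambda^*$ maximize $f$, and put
$$\operatorname{gap}(\lambda)=f(\lambda^*)-f(\lambda),\qquad A(\tau)=\{\lambda:\operatorname{gap}(\lambda)\le\tau\},\qquad \operatorname{diam}B=\max_{\lambda,\lambda'\in B}\|\phi_\lambda-\phi_{\lambda'}\|.$$

At step $t$ the optimizer chooses $\lambda_t$ and sees $v_t=f(\lambda_t)+\alpha_t$, where the $\alpha_t\sim\mathcal N(0,\sigma^2)$ are independent. Its regret is $R_T=\sum_{t\le T}\operatorname{gap}(\lambda_t)$. Let $\mathbf K_t$ be the kernel matrix of the first $t$ queries and let $\mathbf k_t(\lambda)=(k(\lambda_s,\lambda))_{s\le t}$. The posterior mean and variance are
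$$\mu_t(\lambda)=\langle \mathbf a_t(\lambda),(v_s)_{s\le t}\rangle,\qquad \mathbf a_t(\lambda)=(\mathbf K_t+\sigma^2\mathbf I)^{+}\mathbf k_t(\lambda),$$
$$\sigma_t^2(\lambda)=\min_{a\in\mathbb R^t}\Big\|\phi_\lambda-\sum_s a_s\phi_{\lambda_s}\Big\|^2+\sigma^2\|a\|^2.\tag{1}$$

For $\sigma>0$, let $\gamma_T$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)$ over query sequences, and let $C_1=8/\log(1+\sigma^{-2})$. Every query sequence satisfies
$$\sum_{t\le T}\sigma_{t-1}(\lambda_t)\le\sqrt{C_1T\gamma_T}\tag{2}$$
(Srinivas et al., 2010, Lemmas 5.3 and 5.4). The GP-UCB regret bound combines (2) with the fact that the gap of each query is at most a logarithmic multiple of $\sigma_{t-1}(\lambda_t)$. We will prove a private version of that fact.

**Setting.** The validation gain is an average over $n$ records. Evaluating $\lambda$ at step $t$ gives the data holder a gain $y_{t,i}(\lambda)$ for each record $i$, and $v_t=\frac1n\sum_iy_{t,i}(\lambda_t)$. We take $N,n,T\ge2$. The following assumption is used only for utility.

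**Assumption 1.** *We have $y_{t,i}(\lambda)=f(\lambda)+\alpha_t+r_{t,i}(\lambda)$, where $f\sim\mathcal{GP}(0,k)$, $\sum_ir_{t,i}=0$, and $f,\alpha,r$ are independent. For each $i$ and each fixed query sequence, $(r_{t,i}(\lambda_t))_{t\le T}$ is centered Gaussian with covariance $\preceq b^2(\mathbf K_T+\sigma^2\mathbf I)$. The kernel $k$, the noise level $\sigma\ge0$ and the bound $b\ge1$ are known.*

For example, let $h_0,h_1,\dots$ be independent draws from $\mathcal{GP}(0,k)$. Give record $i$ the gain function $\sqrt{1-b^2/n}\,h_0+b\,h_i$, where $1\le b\le\sqrt n$. The averages over datasets $\mathcal V$ of size $n$ then follow the multi-task prior $\mathcal{GP}(0,k_1\otimes k)$ of Kusner et al., with $1-k_1(\mathcal V,\mathcal V')=b^2/n^2$ for neighboring datasets.

### 2.1 Differential Privacy

For privacy, record $i$ is an arbitrary table $(y_{t,i}(\lambda))_{t,\lambda}$ of real numbers. Two datasets are *neighboring* if they differ in one table.

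**Definition 1.** An algorithm $\mathcal A$ is **$\epsilon$-differentially private** if $\Pr[\mathcal A(\mathcal V)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal V')\in E]$ for all events $E$ and all neighboring $\mathcal V,\mathcal V'$.

Our output is the whole run $(\lambda_t,\tilde v_t)_{t\le T}$, where $\tilde v_t$ is the gain reported for $\lambda_t$.

The *global sensitivity* of a quantity is its largest change between neighboring datasets. We use the following facts (Dwork et al., 2006; McSherry and Talwar, 2007).

- Adding $\operatorname{Lap}(\Delta/\epsilon)$ noise to a number of sensitivity $\Delta$ is $\epsilon$-private.
- If each $F(\lambda)$ has sensitivity $\Delta$, then drawing $\lambda$ with probability proportional to $e^{cF(\lambda)}$ is $2c\Delta$-private.
- Privacy parameters add under adaptive composition, and post-processing preserves them.

## 3. Near-maximizers of a Gaussian process

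The set $A(\tau)$ can contain very many points. The next theorem says that their features nevertheless occupy few directions. It assumes nothing about the kernel or the mean.

**Theorem 1.** *Let $f(\lambda)=\mu(\lambda)+\langle\phi_\lambda,\theta\rangle$ be any Gaussian process on $N\ge2$ points, and let $0<p\le1/2$. With probability at least $1-p$ there is a linear subspace $U$, depending on $f$, such that*
$$\dim U\le C\log N\,\log\tfrac1p,\qquad \operatorname{dist}(\phi_\lambda,U)\le C\log^2N\,\log\tfrac1p\cdot\operatorname{gap}(\lambda)\quad\text{for all }\lambda.$$
*Here $C$ is an absolute constant.*

The values of $\theta$ with a given maximizer form a polyhedron, and the gaps are the slacks of its constraints. We first prove the desired inequality at the barycenter of such a polyhedron. We then show that half of its mass has slacks not much smaller than those of the barycenter, and recurse on the other half. Let $\Gamma$ denote standard Gaussian measure.

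**Lemma 1.** *Let $\mathcal C$ be convex with $\Gamma(\mathcal C)\ge e^{-\ell}$, and let $z=\mathbb E[\theta\mid\theta\in\mathcal C]$. Then $\|z\|^2\le2\ell$. Moreover, there is a subspace $U$ of dimension at most $4\ell$ such that every affine function $s$ that is nonnegative on $\mathcal C$ satisfies $s(z)\ge\frac12\operatorname{dist}(\nabla s,U)$.*

*Proof.* The conditional law of $\theta$ has relative entropy $\log(1/\Gamma(\mathcal C))\le\ell$ with respect to $\Gamma$. Let $c_1,c_2,\dots$ be the eigenvalues of its covariance. Gaussians maximize entropy for a given covariance, so
$$\ell\ge\tfrac12\|z\|^2+\tfrac12\sum_i(c_i-1-\log c_i).$$
Every term is nonnegative, and each $c_i\le1/4$ contributes more than $1/4$. Let $U$ be spanned by the eigenvectors with $c_i\le1/4$. Then $\dim U\le4\ell$, and the conditional variance of $s(\theta)$ is at least $\frac14\operatorname{dist}(\nabla s,U)^2$.

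Conditionally on $\mathcal C$, the variable $s(\theta)$ is nonnegative and log-concave (Prékopa, 1973). The mean of such a variable is at least its standard deviation (Barlow et al., 1963). Here the mean is $s(z)$. ∎

**Lemma 2.** *Let $\mathcal C$ be an intersection of at most $M$ closed half-spaces with $\Gamma(\mathcal C)\ge e^{-\ell}$, where $M\ge3$ and $\ell\ge1$. Let $z\in\mathcal C$ satisfy $\|z\|^2\le2\ell$, and put $\mathcal C_u=z+(1-u)(\mathcal C-z)$. Then*
$$\Gamma(\mathcal C_u)\ge\tfrac12\Gamma(\mathcal C)\qquad\text{for }u=\frac1{3000\,\ell\log M}.$$

*Proof.* Put $u_0=1/(100\log M)$. Let $\Pi$ be the nearest-point map onto $\mathcal C_{u_0}$, and let $w(x)=x-\Pi x$. The point $\Pi x$ lies in the relative interior of a unique face of $\mathcal C_{u_0}$, possibly $\mathcal C_{u_0}$ itself. Let $j(x)$ be the codimension of this face and $W(x)$ the subspace normal to it. Then $w(x)\in W(x)$, and $W(x)$ is spanned by $j(x)$ of the $M$ constraint normals. Write $\pi_W$ for orthogonal projection onto $W$, and put $\chi_j=\sqrt{j\log M+\ell}$.

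*Step 1: the displacement is short.* Let $G$ be the set of $x$ such that $\|\pi_Wx\|\le4\chi_j$ for every $j\ge1$ and every $W$ spanned by $j$ independent normals. Since $\mathbb E\exp(\|\pi_W\theta\|^2/4)=2^{j/2}$,
$$\Gamma(G^c)\le\sum_{j\ge1}M^j\,2^{j/2}M^{-4j}e^{-4\ell}\le\Gamma(\mathcal C)/4.$$

For $x\in\mathcal C$, the point $x'=x-u_0(x-z)$ lies in $\mathcal C_{u_0}$. Hence $\langle w,x'-\Pi x\rangle\le0$, which reads $\|w\|^2\le u_0\langle w,x-z\rangle$. So for $x\in\mathcal C\cap G$, with $j=j(x)$ and $W=W(x)$,
$$\|w\|\le u_0(\|\pi_Wx\|+\|z\|)\le6u_0\chi_j .$$

*Step 2: a change of variables.* For $c\in\{\frac12,2\}$ define $\Psi_c(x)=\Pi x+c\,w(x)$. We have $\Pi\Psi_c(x)=\Pi x$, so $\Psi_c$ is injective. On the points that project to the relative interior of a given face, $\Psi_c$ is affine with determinant $c^{j}$. For $x\in\mathcal C\cap G$,
$$\tfrac12\big(\|\Psi_cx\|^2-\|x\|^2\big)\le\|\pi_Wx\|\|w\|+\tfrac12\|w\|^2\le25u_0\chi_j^2\le\frac{j+\ell}4 .$$
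Therefore every measurable $E\subseteq\mathcal C\cap G$ satisfies
$$\Gamma(\Psi_cE)\ge\int_Ec^{\,j(x)}e^{-(j(x)+\ell)/4}\,d\Gamma(x).\tag{3}$$

*Step 3: expand, then contract.* Take $c=2$. The left side of (3) is at most $1$, and the integrand exceeds $e^{3\ell}$ wherever $j\ge8\ell$. That part of $\mathcal C\cap G$ thus has measure at most $e^{-3\ell}\le\Gamma(\mathcal C)/4$. It follows that $E=\mathcal C\cap G\cap\{j<8\ell\}$ has measure at least $\Gamma(\mathcal C)/2$.

Now take $c=\frac12$. For $x\in E$, the point $\Psi_{1/2}(x)$ is the midpoint of $x\in\mathcal C$ and $\Pi x\in\mathcal C_{u_0}$, so it lies in $\mathcal C_{u_0/2}$. The integrand in (3) is at least $e^{-8\ell}$ on $E$. Hence $\Gamma(\mathcal C_{u_0/2})\ge e^{-9\ell}\Gamma(\mathcal C)$.

*Step 4: interpolate.* For $s\in[0,1]$, convexity gives $\mathcal C_{su_0/2}=(1-s)\mathcal C+s\,\mathcal C_{u_0/2}$. Since $\Gamma$ is log-concave, this set has measure at least $e^{-9s\ell}\Gamma(\mathcal C)$. Take $s=1/(15\ell)$. ∎

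*Proof (Theorem 1).* For $a,\lambda\in\Lambda$ let $s_{a,\lambda}(x)=\mu(a)-\mu(\lambda)+\langle\phi_a-\phi_\lambda,x\rangle$. A *box with label $a$* is a set $\{x:s_{a,\lambda}(x)\in I_\lambda\text{ for all }\lambda\}$, where each $I_\lambda\subseteq[0,\infty)$ is an interval. On such a box, $s_{a,\lambda}(\theta)=\operatorname{gap}(\lambda)$. The closure of a nonempty box has the same measure and is an intersection of at most $2N$ closed half-spaces. Classifying $\theta$ by its first maximizer partitions space into at most $N$ boxes.

Put
$$r=\lceil\log_2(2/p)\rceil,\qquad \ell=\log(4N^r/p),\qquad u=\frac1{3000\,\ell\log(2N)}.$$
Process a box $\mathcal C$ with label $a$ as follows. If $\Gamma(\mathcal C)<e^{-\ell}$, discard it. Otherwise take $z$ and $U$ from Lemma 1, and call $x\in\mathcal C$ *settled* if
$$s_{a,\lambda}(x)\ge u\,s_{a,\lambda}(z)\quad\text{for all }\lambda.\tag{4}$$
Every point $uz+(1-u)x$ with $x\in\overline{\mathcal C}$ satisfies (4). By Lemma 2, at least half the mass of $\mathcal C$ is therefore settled. Split the unsettled points according to the first $\lambda$ that violates (4). This gives at most $N$ disjoint boxes, to be processed in the next round.

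In $r$ rounds we process at most $2N^r$ boxes, so the discarded mass is at most $p/2$. The mass that is neither discarded nor settled is at most $2^{-r}\le p/2$. If $\theta$ is settled, then (4) and Lemma 1 give
$$\operatorname{gap}(\lambda)\ge\tfrac u2\operatorname{dist}(\phi_a-\phi_\lambda,U)\quad\text{for all }\lambda.$$
Add $\phi_a$ to $U$, and note that $\ell=O(\log N\log(1/p))$. ∎

We will apply Theorem 1 through a standard determinant bound.

**Lemma 3.** *Let $x_1,\dots,x_m$ be vectors in a Hilbert space with $\|x_l\|^2\le2$, each within distance $\delta$ of a subspace of dimension at most $d_0$. For $\rho>0$ put $V_l=\min_a\|x_l-\sum_{i<l}a_ix_i\|^2+\rho^2\|a\|^2$. Then*
$$\sum_{l\le m}\log(1+V_l/\rho^2)\le d_0\log(1+2m/\rho^2)+m\delta^2/\rho^2 .$$

*Proof.* By Schur complements, the left side equals $\log\det(\mathbf I+\mathbf G/\rho^2)$, where $\mathbf G$ is the Gram matrix. Each eigenvalue of $\mathbf G$ is at most $2m$. By the Eckart–Young theorem, the eigenvalues after the largest $d_0$ sum to at most $m\delta^2$. Apply $\log(1+x)\le x$ to these. ∎

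## 4. With observation noise

Algorithm 1 keeps a public set of candidates and explores it using posterior variances, which do not depend on the observed gains. The delicate step is shrinking this set, because a separate private decision for each candidate would cost too much. Instead, the algorithm privately selects a few near-maximizers and keeps the candidates whose features they approximately span. Everything in this section except Corollary 1 also holds for $\sigma=0$.

Let $L=\log(NnT)$, $\kappa=4\sqrt L$ and $J=\lceil\log_2T\rceil$. Theorem 1 supplies an integer $d_0=O(L^2)$ and a number $1\le P=O(L^3)$ such that, with probability at least $1-e^{-2L}$, some subspace $U$ satisfies
$$\dim U\le d_0-1,\qquad\operatorname{dist}(\phi_\lambda,U)\le P\operatorname{gap}(\lambda)\quad\text{for all }\lambda.\tag{5}$$
Let $m$ be the least positive integer with $m>2d_0\log(11mT)$, so $m=O(L^3)$. Define
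$$Q=100P\kappa\sqrt m,\qquad H=3L+\log(mJ),\qquad\epsilon_0=\frac{\epsilon}{(m+1)J},\qquad q=\frac{8b\kappa HQ}{n\epsilon_0}.$$
Thus $Q=O(L^5)$ and $q=O\big(L^{10.5}\,b/(n\epsilon)\big)$. Phase $j$ uses the scales
$$\tau_j=4\kappa\,2^{-j},\qquad\zeta_j=\tau_j/Q,\qquad\rho_j=7P\zeta_j .$$

In phase $j$, a list $S=(s_1,s_2,\dots)$ of hyper-parameters **covers** $\lambda$ if
$$\min_a\ \Big\|\phi_\lambda-\sum_la_l\phi_{s_l}\Big\|^2+\Big(1-\sum_la_l\Big)^2+\rho_j^2\|a\|^2\ \le\ 9\rho_j^2 .\tag{6}$$
Extending $S$ can only cover more points.

Write $\mu_{t,i}(\lambda)=\langle\mathbf a_t(\lambda),(y_{s,i}(\lambda_s))_{s\le t}\rangle$ for the posterior mean computed from record $i$ alone. Write $[x]_c$ for $x$ clipped to $[-c,c]$.

> **Algorithm 1: Private Bayesian optimization with a public run**
>
> Here $t$ counts the evaluations made so far. The algorithm halts when $t=T$.
>
> Set $B_1=\Lambda$ and $\tilde v=0$. **For** $j=1,\dots,J$:
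>
> 1. Let $D=\operatorname{diam}B_j$. If $\tau_j<qD$, leave the loop.
> 2. While $\max_{\lambda\in B_j}\sigma_t(\lambda)>\zeta_j/\kappa$, evaluate a maximizer $\lambda$ and **release** $(\lambda,\tilde v)$.
> 3. Let $o$ be the first element of $B_j$. For $\lambda\in B_j$ put $F(\lambda)=\frac1n\sum_i[\mu_{t,i}(\lambda)-\mu_{t,i}(o)]_{2b\kappa D}$.
> 4. Start with $S$ empty. For $l=1,\dots,m$, draw $s_l\in B_j$ with probability proportional to $\exp(H\cdot\operatorname{score}(\lambda)/\zeta_j)$ and append it to $S$, where
> $$\operatorname{score}(\lambda)=F(\lambda)+4\zeta_j\,\mathbf 1\{S\text{ does not cover }\lambda\}.$$
> 5. Let $B_{j+1}=\{\lambda\in B_j:S\text{ covers }\lambda\}$.
> 6. Set $\tilde v=\big[\frac1n\sum_i[\mu_{t,i}(s_1)]_{2b\kappa}+\operatorname{Lap}\big(4b\kappa/(n\epsilon_0)\big)\big]_\kappa$.
>
> **After the loop**, at each remaining step evaluate the first element $\lambda$ of the latest candidate set and **release** $(\lambda,\tilde v)$.

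The set $B_{j+1}$ always contains $s_1$, so it is nonempty. The algorithm uses a number of arithmetic operations polynomial in $N$, $n$ and $T$.

### 4.1 Private near-maximum hyper-parameters at every step

We first bound the sensitivities and deduce privacy. We then show that each phase keeps $\lambda^*$ and halves the bound on the gaps. Last, we bound the scale at which the loop stops.

**Global sensitivity.** The candidate sets, the queries, the weights $\mathbf a_t$ and the stopping test are functions of the earlier draws in step 4. Once those draws are fixed, replacing one record changes one summand in step 3 and one in step 6. So $F(\lambda)$ has sensitivity at most $4b\kappa D/n$, and the average in step 6 has sensitivity at most $4b\kappa/n$.

**Theorem 2.** *The run $(\lambda_t,\tilde v_t)_{t\le T}$ released by Algorithm 1 is $\epsilon$-differentially private. No assumption on the data is needed.*

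*Proof.* Each draw in step 4 has privacy parameter at most
$$\frac{2H}{\zeta_j}\cdot\frac{4b\kappa D}n=\epsilon_0\,\frac{qD}{\tau_j}\le\epsilon_0,$$
by the test in step 1. Step 6 is also $\epsilon_0$-private. There are at most $(m+1)J$ such operations, and the run is a function of their outputs. ∎

The scale at which privacy forces the loop to stop is at most
$$\tau^*=\sup\{\tau\ge0:\ \tau\le q\operatorname{diam}A(\tau)\}.$$

**Theorem 3.** *Under Assumption 1, with probability at least $1-T^{-2}$, every $t\le T$ satisfies*
$$\operatorname{gap}(\lambda_t)\le\Omega_t:=Q\kappa\,\sigma_{t-1}(\lambda_t)+\tau^*+2\kappa/T .$$
*Moreover, $\tau^*\le2q$ always, and $\mathbb E\tau^*\le18q^2\,\mathbb E\max_\lambda f(\lambda)$.*

*Proof.* We analyze the *unclipped run*, which uses the same random choices but omits the per-record clipping in steps 3 and 6. In this run $F=\mu_t-\mu_t(o)$, and the data enter only through $v_1,v_2,\dots$. Thus $\mu_t$ and $\sigma_t^2$ are the true posterior mean and variance, and the queries are independent of $r$.

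*Step 1: good events.* Each of the following events fails with probability at most $e^{-2L}$.

**(E1)** Property (5) holds.

**(E2)** $|f(\lambda)-\mu_t(\lambda)|\le\kappa\sigma_t(\lambda)$ for all $\lambda$ and all $0\le t\le T$. Each of these at most $e^L$ inequalities fails with probability at most $2e^{-8L}$. The case $t=0$ gives $|f|\le\kappa$.

**(E3)** For all $t,i,\lambda,\lambda'$,
$$|\mu_{t,i}(\lambda)-\mu_{t,i}(\lambda')|\le2b\kappa\|\phi_\lambda-\phi_{\lambda'}\|\qquad\text{and}\qquad|\mu_{t,i}(\lambda)|\le2b\kappa.$$
To see this, put $a=\mathbf a_t(\lambda)-\mathbf a_t(\lambda')$. The difference equals
$$\big(\mu_t(\lambda)-\mu_t(\lambda')\big)+\langle a,(r_{s,i}(\lambda_s))_{s\le t}\rangle.$$
The first term is a conditional expectation of $f(\lambda)-f(\lambda')$. By Jensen's inequality it is sub-Gaussian with variance proxy $\|\phi_\lambda-\phi_{\lambda'}\|^2$. Given the queries, the second term is centered Gaussian with variance at most $b^2a^\top(\mathbf K_t+\sigma^2\mathbf I)a\le b^2\|\phi_\lambda-\phi_{\lambda'}\|^2$. The bound on $\mu_{t,i}(\lambda)$ is the same argument with $\phi_{\lambda'}=0$. There are at most $e^{2L}$ inequalities, and each fails with probability at most $4e^{-8L}$.

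**(E4)** Every draw in step 4 has score within $\zeta_j$ of the maximum. Each of the at most $mJ$ draws fails with probability at most $Ne^{-H}$.

**(E5)** Every Laplace variable has absolute value at most $3L$ times its scale. Each of the at most $J$ variables fails with probability $e^{-3L}$.

**(E6)** For all $j\le J$, $S\in\Lambda^m$ and $\lambda\in\Lambda$, the vector $x=\phi_\lambda-\sum_la_l\phi_{s_l}$ given by the minimizer in (6) satisfies $|\langle x,\theta\rangle|\le\kappa\sqrt m\,\|x\|$. These are at most $e^{(m+1)L}$ deterministic vectors, and each fails with probability at most $2e^{-8mL}$.

All six events hold with probability at least $1-6e^{-2L}\ge1-T^{-2}$. Assume that they do. By (E3) and induction over the steps, the actual run equals the unclipped run.

*Step 2: the invariant.* We claim that every candidate set constructed satisfies
$$\lambda^*\in B_j\subseteq A(\tau_j).\tag{7}$$
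This holds for $j=1$ because $\tau_1=2\kappa$. Suppose it holds for $j$. After the exploration in phase $j$, (E2) gives $|f-\mu_t|\le\zeta_j$ on $B_j$. Comparing the score of $s_l$ with that of $\lambda^*$ and using (E4),
$$\operatorname{gap}(s_l)\le3\zeta_j+4\zeta_j\big(\mathbf 1\{s_l\text{ uncovered}\}-\mathbf 1\{\lambda^*\text{ uncovered}\}\big),$$
where coverage refers to the list just before the draw. In particular $\operatorname{gap}(s_l)\le7\zeta_j$. Since gaps are nonnegative, $s_l$ is also uncovered whenever $\lambda^*$ is.

Suppose that the final list does not cover $\lambda^*$. Then every $s_l$ was uncovered when it was drawn. Apply Lemma 3 to the vectors $x_l=(\phi_{s_l},1)$ with $\rho=\rho_j$. By (5), they lie within distance $\rho_j$ of $U\oplus\mathbb R$. By (6), each $V_l$ exceeds $9\rho_j^2$. Also $\rho_j\ge0.14/(T\sqrt m)$, so $1+2m/\rho_j^2\le(11mT)^2$. Hence
$$m\log10\le2d_0\log(11mT)+m<2m,$$
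which is false. So $\lambda^*\in B_{j+1}$.

Next let $\lambda$ be covered, with $a$ and $x$ as in (E6). Then $\|a\|\le3$, $\|x\|\le3\rho_j$ and $|1-\sum_la_l|\le3\rho_j$. Therefore
$$\begin{aligned}\operatorname{gap}(\lambda)&=\sum_la_l\operatorname{gap}(s_l)+\Big(1-\sum_la_l\Big)f(\lambda^*)-\langle x,\theta\rangle\\&\le21\sqrt m\,\zeta_j+3\rho_j\kappa+3\rho_j\kappa\sqrt m\\&\le50P\kappa\sqrt m\,\zeta_j=\tau_{j+1}.\end{aligned}$$
This proves (7).

*Step 3: the queries.* A query made in phase $j$ has $\sigma_{t-1}(\lambda_t)>\zeta_j/\kappa$, so $\tau_j\le Q\kappa\,\sigma_{t-1}(\lambda_t)$. A query made after the loop comes from a set $B_j$ of one of two kinds. If $j=J+1$, then $\tau_j\le2\kappa/T$. Otherwise $\tau_j<q\operatorname{diam}B_j\le q\operatorname{diam}A(\tau_j)$, so $\tau_j\le\tau^*$. In every case, the set $B_j$ from which $\lambda_t$ was chosen satisfies
$$\operatorname{gap}(\lambda_t)\le\tau_j\le\Omega_t.\tag{8}$$

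*Step 4: the stopping scale.* This step does not use the good events. Diameters are at most $2$, so $\tau^*\le2q$.

Let $g$ be an independent copy of $f$. Fix $f$ and any $\tau\le q\operatorname{diam}A(\tau)$. Choose $\lambda,\lambda'\in A(\tau)$ with $\|\phi_\lambda-\phi_{\lambda'}\|\ge\tau/q$. Since $\mathbb E\max\{g(\lambda),g(\lambda')\}=\|\phi_\lambda-\phi_{\lambda'}\|/\sqrt{2\pi}$,
$$\mathbb E_g\max(f+6qg)\ge\max f-\tau+\frac{6\tau}{\sqrt{2\pi}}\ge\max f+\tau .$$
Take the supremum over $\tau$ and then average over $f$. The process $f+6qg$ has the law of $\sqrt{1+36q^2}\,f$. Hence
$$\mathbb E\tau^*\le\big(\sqrt{1+36q^2}-1\big)\,\mathbb E\max f\le18q^2\,\mathbb E\max f.\qquad∎$$

**Corollary 1.** *Under Assumption 1 with $\sigma>0$, for every kernel,*
$$\mathbb ER_T\le CL^6\big(1+\sqrt{C_1T\gamma_T}\big)+CT\min\Big\{L^{11}\frac b{n\epsilon},\ L^{21}\Big(\frac b{n\epsilon}\Big)^2\,\mathbb E\max_\lambda f(\lambda)\Big\},$$
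*where $C$ is an absolute constant.*

*Proof.* Sum the bound of Theorem 3 using (2). On the failure event use $R_T\le2T\max|f|$. Since $\mathbb E\max|f|^2=O(L)$, Cauchy–Schwarz bounds the contribution of that event by $O(\sqrt L)$. ∎

Note that $\mathbb E\max f\le\sqrt{2\log N}$. On a grid in $[0,1]^d$ with spacing $T^{-O(1)}$, we have $L=O(d\log T+\log n)$. The privacy term is then polynomial in $d$, even when $\gamma_T$ is exponential in $d$.

### 4.2 Private validation gain at every step

The reported gain changes only once per phase. This suffices because all remaining candidates have nearly the same gain.

**Theorem 4.** *On the event of Theorem 3, every $t\le T$ satisfies $|\tilde v_t-f(\lambda_t)|\le2\Omega_t+q$. Hence, for $\sigma>0$,*
$$\sum_{t\le T}|\tilde v_t-f(\lambda_t)|=\tilde O\Big(1+\sqrt{C_1T\gamma_T}+\frac{Tb}{n\epsilon}\Big).$$

*Proof.* Suppose $\lambda_t$ was chosen from $B_j$. If $j=1$, then $\tilde v_t=0$ and $|f(\lambda_t)|\le\tau_1$.

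Otherwise let $s_1$ be the first draw of phase $j-1$. Both $s_1$ and $\lambda_t$ lie in $A(\tau_j)$, so their gains differ by at most $\tau_j$. The posterior mean used in step 6 is within $\zeta_{j-1}\le\tau_j$ of $f(s_1)$. By (E5), the added noise is at most $12Lb\kappa/(n\epsilon_0)\le q$. The final clipping cannot increase the error, since $|f|\le\kappa$. Now use (8), (2) and $\tau^*\le2q$. ∎

## 5. Without observation noise

The information gain is not the right measure when $\sigma=0$. For Matérn kernels, a second use of Theorem 1 bounds the length of each phase directly. The resulting bound also improves Corollary 1 when noise is present.

**Theorem 5.** *Let $\Lambda\subset[0,1]^d$, and let $k$ be a Matérn kernel with any smoothness $\nu>0$. Under Assumption 1 with $\sigma\ge0$,*
$$\mathbb ER_T\le L^{O(1)}\Big(1+\sigma\sqrt T+T\Big(\frac b{n\epsilon}\Big)^2\Big),$$
*where the implied constant depends only on $d$, $\nu$ and the length-scale.*

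*Proof.* The spectral density of $k$ is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. We use two consequences, valid for $0<h\le1$.

(a) The kernel matrix of any $h$-separated set has smallest eigenvalue at least $ch^{2\nu}$ (Wendland, 2005, Theorem 12.3).

(b) The features of the points in a ball of radius $h$ lie within distance $O(h^\nu)$ of a subspace of dimension $O(1)$. Indeed, represent $\phi_\lambda$ as $\omega\mapsto e^{i\langle\omega,\lambda\rangle}$ in $L^2$ of the spectral density. On $|\omega|\le1/h$, replace it by its Taylor polynomial in $\lambda$ of degree $\lfloor\nu\rfloor$ about the center. Elsewhere, replace it by zero. Up to a constant, the squared error is at most
$$\int_{|\omega|\le1/h}(h|\omega|)^{2\lfloor\nu\rfloor+2}|\omega|^{-2\nu-d}\,d\omega+\int_{|\omega|>1/h}|\omega|^{-2\nu-d}\,d\omega=O(h^{2\nu}).$$

Work on the event of Theorem 3 and fix a phase $j$. By (5) and (7), the features of $B_j$ are within distance $P\tau_j$ of $U$. Suppose $B_j$ contains $2d_0$ points that are $h$-separated. The smallest $d_0$ eigenvalues of their kernel matrix sum to at most $2d_0P^2\tau_j^2$, so (a) gives $ch^{2\nu}\le2P^2\tau_j^2$. Hence $B_j$ is covered by $O(d_0)$ balls of radius $\min\{1,O((P\tau_j)^{1/\nu})\}$.

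Let $w=\tau_j/(Q\kappa)$ be the exploration threshold. Cover each of these balls by balls whose radius is a small constant times $w^{1/\nu}$, and apply (b). The features of $B_j$ then lie within distance $w/2$ of a subspace of dimension
$$d_1=O\big(d_0(PQ\kappa)^{d/\nu}\big)=L^{O(1)}.$$

Let $T_j$ be the number of queries in phase $j$. Apply Lemma 3 to them with $\rho=\max\{\sigma,w\}$ and $\delta=w/2$. By (1), raising the noise level and omitting earlier phases can only increase a posterior variance. So each $V_l\ge w^2$. Since $\log(1+x)\ge x\log2$ on $[0,1]$,
$$T_j\big(\log2-\tfrac14\big)\frac{w^2}{\rho^2}\le d_1\log(1+2T/w^2).$$
Thus $T_j\le L^{O(1)}(1+\sigma^2/\tau_j^2)$. Together with $T_j\le T$, this gives $\tau_jT_j\le L^{O(1)}(1+\sigma\sqrt T)$. Sum over the $J$ phases. The queries after the loop and the failure event are bounded as in Corollary 1. ∎

## 6. Without per-record gains

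Kusner et al. allow an arbitrary set kernel $k_1$, and their optimizer sees only $v_t$. Their privacy guarantee holds for each neighboring pair with high probability over the prior. Our method also answers their question in that model. The gain need not be an average there, so $\mathcal V$ may include training records.

**Theorem 6.** *Let $(f_{\mathcal V})_{\mathcal V}\sim\mathcal{GP}(0,k_1\otimes k)$, where $k_1(\mathcal V,\mathcal V)=1$ and $1-k_1(\mathcal V,\mathcal V')\le\eta^2$ for neighboring datasets. Let $\eta>0$ and $0<\delta<1$. Use the unclipped run of Algorithm 1, with $b/n$ replaced by*
$$\eta'=\eta\sqrt{\log(4JN^{mJ}/\delta)}=O\Big(\eta\sqrt{L^5+\log(1/\delta)}\Big).$$
*For each neighboring pair, with probability at least $1-\delta$ over $(f_{\mathcal V},f_{\mathcal V'})$, the two released runs satisfy the inequality of Definition 1. Theorems 3–5 and Corollary 1 hold with $\eta'$ in place of $b/n$.*

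*Proof.* Use the same observation noise for both datasets. Fix a phase, the draws of all earlier phases, and $\lambda$. This fixes the queries. The change in $F(\lambda)$ between the datasets is then a fixed linear functional of $f_{\mathcal V'}-f_{\mathcal V}$. By the calculation in (E3), its variance is at most $2\eta^2D^2$. Likewise, the change in $\mu_t(\lambda)$ has variance at most $2\eta^2$.

There are at most $2JN^{mJ}$ such Gaussian variables. With probability at least $1-\delta$, all those of the first kind are at most $2\eta'D$ in absolute value, and all those of the second kind are at most $2\eta'$. These bounds are below the sensitivities $4\kappa\eta'D$ and $4\kappa\eta'$ for which the algorithm is calibrated. So the proof of Theorem 2 applies to this pair.

The utility proofs already concern the unclipped run. They used the per-record gains only in (E3), which is no longer needed. ∎

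## 7. Without the GP assumption

Theorem 2 holds for all data, but the regret guarantee depends on Gaussianity. For a general prior, the set of near-maximizers can carry $\Omega(N)$ bits of information, and an efficient search must reveal them.

**Theorem 7.** *Let $N\ge16$ be even, $T\ge N$ and $n\epsilon\le N/4$. There is a prior on functions $f:\Lambda\to[0,2]$ with the following property. When $y_{t,i}(\lambda)=f(\lambda)+\alpha_t$ and $\sigma=1$, every algorithm whose query sequence is $\epsilon$-differentially private has $\mathbb ER_T\ge10^{-5}N^{1/3}T^{2/3}$.*

*Proof.* Let $\xi=(N/T)^{1/3}$. Draw a uniform subset $G\subset\Lambda$ of size $N/2$ and a uniform point $a\in G$. Let $f$ be either $f_G=\mathbf 1_G$ or $f_{G,a}=\mathbf 1_G+\xi\mathbf 1_{\{a\}}$, with equal probability.

Put $m_0=\lfloor1/(400\xi^2)\rfloor$, and let $\hat G$ be the set of points queried more than $m_0$ times. Suppose that $\mathbb ER_T<c\,\xi T=cN/\xi^2$, where $c=10^{-5}$.

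Under $f_G$, each point of $\hat G\setminus G$ costs regret at least $1/(400\xi^2)$. Hence $\mathbb E|\hat G\setminus G|\le800cN$.

Under $f_{G,a}$, the event $a\notin\hat G$ costs regret at least $\xi T/2$. Its probability, averaged over $G$ and $a$, is therefore at most $4c$. This event is determined by the run stopped just before an $(m_0+1)$-st evaluation of $a$. The stopped runs under $f_G$ and $f_{G,a}$ have relative entropy at most $m_0\xi^2/2$. By Pinsker's inequality, their total variation distance is at most $1/40$. So under $f_G$,
$$\mathbb E|G\setminus\hat G|\le\frac N2\Big(4c+\frac1{40}\Big).$$

Adding the two bounds gives $\mathbb E|G\triangle\hat G|\le N/40$. Thus $|G\triangle\hat G|\le N/20$ with probability at least $1/2$.

Now condition on the noise and replace all $n$ records by those for $f=0$. By privacy, this changes probabilities by a factor of at most $e^{n\epsilon}$. For $f=0$, the set $\hat G$ is independent of $G$. A Hamming ball of radius $N/20$ contains at most $e^{N/5}$ sets. Hence
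$$\frac12\le e^{n\epsilon}\,\frac{e^{N/5}}{\binom N{N/2}}\le(N+1)\,e^{0.45N}\,2^{-N}<\frac12,$$
a contradiction. ∎

For example, take $n\epsilon=N/4$, $T=N^3$ and $b=\sigma=1$. Every Gaussian prior on $N$ points has $\gamma_T=O(N\log T)$, so Corollary 1 gives private regret $\tilde O(N^2)$. For the prior above, non-private UCB also has regret $\tilde O(N^2)$, whereas every private algorithm has regret $\Omega(N^{7/3})$.

## 8. Related work

The closest work after Kusner et al. (2015) is that of Sopa et al. (2025). They release the iterates of a private gradient method built from Gaussian process surrogates, and prove convergence to a local optimum. The idea of clipping per-record posterior quantities comes from their paper. Our guarantee is global and holds for every kernel. Zhou and Tan (2021) protect individual rewards, so in their setting a record affects one evaluation. Hall et al. (2013) release a whole function by adding Gaussian process noise. Their mechanism needs a sensitivity bound in the RKHS norm, and for sample paths this norm grows as the square root of the rank of the kernel.

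Liu and Talwar (2019) and Papernot and Steinke (2022) privatize random search over private training runs. Wang et al. (2023) allow adaptive proposals whose density ratio to a fixed distribution is bounded. These methods release only the winning run.

Steering a public model by a few private selections is familiar from private query release (Hardt et al., 2012). Phased elimination with variance-based exploration appears in de Freitas et al. (2012) and Li and Scarlett (2022). The new ingredients here are the covering rule (6) and the proof that polylogarithmically many selections suffice. The last step of Theorem 7 is a packing argument in the manner of Hardt and Talwar (2010). Without privacy, $\tilde O(\sqrt T)$ regret for smooth Matérn priors was shown by Scarlett (2018) for $d=1$, and by Iwazaki (2025) when $2\nu+d\le\nu^2$.

Theorem 1 can be read as a higher-order isolation lemma (Mulmuley et al., 1987). It complements results that produce many nearly orthogonal near-maximizers (Chatterjee, 2014; Ding et al., 2015). De et al. (2024) sparsify the value of a Gaussian supremum, whereas we need to control every near-maximizer. The use of normal cones in Lemma 2 follows Nazarov's surface area bound for polyhedra (see Chernozhukov et al., 2017). That bound is additive, while Lemma 2 is relative to the measure of the polyhedron, which may be tiny. Lemma 2 is a Gaussian analogue of the satisfiability coding lemma of Paturi et al. (1997).

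## 9. Conclusion

Under a Gaussian process prior, an adaptive search can be carried out in public on private data. The entire run is a function of polylogarithmically many private selections and scalar releases. Up to logarithmic factors, it keeps the GP-UCB regret bound, and its privacy term is no larger than the standard error bound for one private selection.

The powers of $L$ in our bounds are large and would need to be reduced before the algorithm is practical. The utility guarantees also require a known kernel and a known bound $b$. Finally, Algorithm 1 replaces the usual acquisition rule. It remains open whether the runs of expected improvement or Thompson sampling can be privatized at a similar cost.
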